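# Averages of Conditional Quantiles from Labeled and Unlabeled Data: The Minimax Exponent over Hölder Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an average, with bounded weight, of a conditional quantile function from $l$ labeled and $u$ unlabeled examples. The quantile function belongs to a class whose Kolmogorov widths in the uniform norm are $O(k^{-a})$. On a fixed interval around its range, the conditional density is bounded above and below and is $\beta$-Hölder in the response, $0\le\beta\le1$. No regularity of this density in the input is assumed. We construct an estimator that uses no unlabeled data and, for every marginal distribution, has error $l^{-\zeta}$ up to logarithms, where
$$\zeta=\min\Big\{\frac12,\ a,\ \frac{a(1+\beta)}{2a+1}\Big\}.$$
When $a\beta>1/2$, the error is $O(l^{-1/2})$. For the Hölder ball of order $s$ on $[0,1]^d$, where $a=s/d$, and nondegenerate density bounds, no estimator has a larger exponent, even if the marginal is known. Hence the threshold for the parametric rate is $s\beta=d/2$, and unlabeled data do not move it.

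## Keywords

Semi-Supervised Learning, Conditional Quantile Regression, Linear Functional, Minimax Rate, Kolmogorov Width

## 1. Introduction

Least-squares regression describes the center of a conditional distribution, while quantile regression [1] describes each of its levels. A fitted quantile function is often reported through averages, such as its mean over a target population or its average slope. Feng, Chen and Rong [2] combined the pinball loss with an $l_1$ kernel expansion and the manifold regularizer of [3], so that unlabeled inputs could assist quantile learning. This raises the question of what such inputs can achieve with any method. Averages are a natural place to ask it. For a conditional *mean*, a known marginal gives the parametric rate through a weighted sample mean, without any smoothness.

We show that quantiles behave differently. Suppose that the quantile function has Hölder order $s$ on a set of dimension $d$. Suppose also that the conditional density is bounded above and below and is $\beta$-Hölder in the response, as in Definition 3.2. With $a=s/d$, the worst-case error is $l^{-\zeta+o(1)}$, with the following exponent.

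| Range | Exponent $\zeta$ |
|---|---|
| $a\le\beta/2$ | $a$ |
| $\beta/2\le a\le 1/(2\beta)$ | $a(1+\beta)/(2a+1)$ |
| $a\ge1/(2\beta)$ | $1/2$ |

The upper bound (Theorem 6.1) holds for an arbitrary marginal, for instance on an unknown manifold, and needs no unlabeled data. The lower bound (Theorem 7.1) holds for the known uniform marginal on the cube. For a Lipschitz density, $s>d/2$ suffices for the rate $l^{-1/2}$. With density bounds alone, a single average has the exponent $s/(2s+d)$ of the whole curve.

The closest earlier results are sufficient conditions for the parametric rate. Chaudhuri, Doksum and Samarov [4] obtained it for average derivatives, using more than $3d/2$ derivatives. Series methods [5] undersmooth under growth restrictions on the number of terms. Orthogonal scores [6] require a weight involving the reciprocal conditional density to be estimated at a prescribed rate. In sparse linear models, [7] and [8] obtain that density from fits at neighboring quantile levels, so they model those levels too. Unlabeled data are used for linear quantile regression in [9]. For conditional means, [10] and [11] avoid smoothness of the weight, and [12] gives lower bounds. We know of no earlier determination of the exponent for quantiles.

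The difficulty is that the conditional density may vary arbitrarily with the input, and unlabeled data carry no information about it. We therefore avoid estimating its reciprocal. We correct a pilot estimator in rounds, each of which uses fresh labels to remove a fixed fraction of the remaining target. This adapts the golfing scheme of Gross [13] to balancing weights in the spirit of [11]. The new step is to measure the density with a different bandwidth on each spectral band of a kernel matrix chosen from the inputs. The pilot follows the principle of estimation by testing [14], and the lower bounds use moment matching as in [15].

## 2. The Model

Let $\rho$ be a probability distribution on $X\times\mathbb R$, with marginal $\rho_X$ and conditional distribution functions $F_x$. Fix $\tau\in(0,1)$. The conditional $\tau$-quantile function $f=f_\rho^\tau$ satisfies
$$F_x(f(x))=\tau. \tag{2.1}$$
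We observe $(x_i,y_i)_{i=1}^l$ drawn from $\rho$ and $(x_i)_{i=l+1}^{l+u}$ drawn from $\rho_X$, all independent. The target is
$$\theta(\rho)=\int_X f_\rho^\tau\,\mathrm d\nu,\qquad \mathrm d\nu=w\,\mathrm d\rho_X,\quad |w|\le1. \tag{2.2}$$
The learner is given either the function $w$ or the signed measure $\nu$. The first case covers averages over the population or a subgroup. After rescaling, the second covers a prescribed target population with bounded density ratio. By integration by parts, it also covers average derivatives against a smooth weight compactly supported where the input density is bounded below.

Throughout,
$$m=\lfloor l/2\rfloor,\qquad q=2+1/a,\qquad \zeta=\min\{1/2,\ a,\ (1+\beta)/q\}. \tag{2.3}$$
For vectors, $|v|$ is the Euclidean norm, $v\cdot v'$ is the inner product, and $vv'$ is the coordinatewise product. The coordinate projection onto $S$ is $1_S$, and $v_S$ is the restriction to $S$.

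Positive constants $c,C$ may change from line to line. In Sections 3–6 they depend only on the parameters $a,R,\beta,p_-,p_+,L$ defined below. We write $U\lessapprox V$ for $U\le C(\log l)^CV$. In proofs, $l$ exceeds a sufficiently large constant. We suppress routine measurability considerations.

## 3. The Restriction

**Definition 3.1.** *A class $\mathcal F$ of functions $X\to[-1,1]$ has width exponent $a>0$, with constant $R\ge1$, if for every $k\ge1$ there is a linear space $V_k$ of dimension at most $k$ such that*
$$\sup_{\varphi\in\mathcal F}\ \inf_{v\in V_k}\|\varphi-v\|_\infty\le Rk^{-a}. \tag{3.1}$$

**Definition 3.2.** *Let $0\le\beta\le1$, $0<p_-<p_+$ and $L>0$. We write $\rho\in\mathcal P(\mathcal F,\beta)$ if $f_\rho^\tau\in\mathcal F$ and, for every $x$, the restriction of $\rho(\cdot\mid x)$ to $[-2,2]$ has a density $p_x$ with*
$$p_-\le p_x(y)\le p_+,\qquad |p_x(y)-p_x(y')|\le L|y-y'|^\beta. \tag{3.2}$$

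The lower bound in (3.2) gives a $\tau$-quantile of $\infty$-average type 2, a case of the noise condition in [16] and [2]. Nothing is required of the tails or of $\rho_X$.

For $X\subset\mathbb R^n$, let $\mathcal F^s$ consist of the restrictions to $X$ of the unit ball of $C^s(\mathbb R^n)$. Thus derivatives up to order $\lceil s\rceil-1$ are bounded by 1, and those of top order are Hölder of order $s-\lceil s\rceil+1$ with constant 1.

**Lemma 3.1.** *Suppose that $X$ is covered by $c_Xr^{-d}$ balls of radius $r$ for each $r\le1$. Then $\mathcal F^s$ has width exponent $s/d$, with $R$ depending only on $s,d,n,c_X$. The same holds for the $l_1$ ball*
$$\mathcal F_K=\Big\{\sum_j\alpha_jK(\cdot,t_j):\ \sum_j|\alpha_j|\le1\Big\}$$
*of any kernel whose sections $K(\cdot,t)$ lie in $\mathcal F^s$.*

*Proof.* Partition $X$ according to the cover and use a Taylor polynomial on each piece. This gives dimension $O(r^{-d})$ and error $O(r^s)$. The second claim follows from $\mathcal F_K\subset\mathcal F^s$. □

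We use two published results.

**Lemma 3.2.** (a) (Sion [17].) *For a continuous function on a product of compact convex sets, convex in the first variable and concave in the second, the minimum over the first variable and the maximum over the second can be interchanged.*

(b) (Tropp [18], Theorem 1.1.) *Let $W_i$ be independent positive semi-definite $N\times N$ matrices with $\|W_i\|\le1/\Lambda$, and let $\mu=\|\sum EW_i\|>0$. For $0<t\le1$,*
$$\Pr\Big\{\Big\|\sum W_i\Big\|\ge(1+t)\mu\Big\}\le Ne^{-t^2\mu\Lambda/3}.$$

**Definition 3.3.** *On an index set of size at most $m$, let $\mathbb H$ be the set of positive semi-definite matrices with diagonal entries at most 1. For $H\in\mathbb H$ and $M\ge1$, the regularization error of a vector $v$ is*
$$\Phi_M(H,v)=M\,v^{\mathrm T}(H+MI)^{-1}v. \tag{3.3}$$

**Lemma 3.3.** (a) *$\Phi_M$ is convex in $H$, and $\Phi_M^{1/2}$ is a norm in $v$ bounded by $|v|$. For a principal submatrix $H_S$, we have $\Phi_M(H_S,v_S)\le\Phi_M(H,v)$.*

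(b) *If $H$ is the average of $H_1,\dots,H_k\in\mathbb H$, then $\Phi_M(H,v)\le k\,\Phi_M(H_j,v)$ for each $j$.*

(c) *Let $z$ be a random vector in a fixed subspace of dimension at most $k$, with $Ez_i^2\le\varepsilon^2$ for all $i$. Then $H=\varepsilon^{-2}Ezz^{\mathrm T}$ lies in $\mathbb H$, and*
$$E\Phi_M(H,z)\le\varepsilon^2\min\{Mk,m\}.$$

*Proof.* Matrix inversion is convex. For any factorization $H=\Theta\Theta^{\mathrm T}$,
$$\Phi_M(H,v)=\min_t\{|v-\Theta t|^2+M|t|^2\},$$
and deleting rows can only decrease this minimum. This gives (a). Part (b) follows from $H+MI\succeq(H_j+MI)/k$. In (c), the expectation is $\varepsilon^2\sum M\lambda/(\lambda+M)$ over the eigenvalues $\lambda$ of $H$. At most $k$ of these are nonzero, and their sum is at most $m$. □

## 4. Error Analysis

Let $\mathcal F$ satisfy (3.1) and let $\rho\in\mathcal P(\mathcal F,\beta)$. A pilot $\hat f\in\mathcal F$ will be computed from $x_1,\dots,x_{2m}$ and $y_{m+1},\dots,y_{2m}$. Its error vector is
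$$g=\big(f(x_i)-\hat f(x_i)\big)_{i\le m}.$$
Our task is to estimate $b\cdot g$, for a known vector $b$, from $y_1,\dots,y_m$. Except in Proposition 4.2, expectations in Sections 4 and 5 are conditional on the inputs and the pilot labels, and we assume $\beta>0$.

### 4.1. Error Decomposition

Put $\kappa=1-p_-/p_+$, and fix $\alpha\in(0,1/4)$ so small that
$$\kappa_1^2:=\frac{(\kappa+3\alpha)^2+\alpha}{1-2\alpha}<1. \tag{4.1.1}$$
Put $C_\omega=\sqrt{2/\alpha}/p_+$, and fix $h_0\in(0,1]$ with $LC_\omega h_0^\beta/(1-2^{-\beta})\le\alpha$. Let $\Lambda=C_1\log l$, where $C_1$ is a sufficiently large constant.

We describe one *correction step*. It uses a matrix $H\in\mathbb H$ indexed by a set $I_0\subset\{1,\dots,m\}$; both are chosen below. Its input is a set $S\subset I_0$ of size $N$ and a vector $b\in\mathbb R^S$ with
$$b_i^2\le4|b|^2/N\quad\text{for all }i\in S. \tag{4.1.2}$$
Within a step, all vectors are restricted to $S$.

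Let $J=\lfloor q^{-1}\log_2N\rfloor$. For $0\le j<J$, let $Q_j$ be the spectral projection of $H_S$ for $[2^j\Lambda,2^{j+1}\Lambda)$. Let $Q_J$ be the projection for $[2^J\Lambda,\infty)$, and put $P=\sum_jQ_j$. Since $H_{ii}\le1$,
$$\sum_j2^j(Q_j)_{ii}\le1/\Lambda. \tag{4.1.3}$$

**Lemma 4.1.** *There is a set $B\subset S$, determined by $H_S$ and $b$, such that*
$$\|1_BP\|^2\le\alpha(1+\alpha),\quad |1_Bb|^2\le\alpha(1+\alpha)|b|^2,\quad |P(b-1_Bb/\alpha)|\le\alpha|b|. \tag{4.1.4}$$

*Proof.* If $P=0$, take $B=\emptyset$. Otherwise $N\ge\operatorname{tr}H_S\ge\Lambda$, so $b_i^2\le4|b|^2/\Lambda$. Include each index in $B$ independently with probability $\alpha$. Since $P_{ii}\le1/\Lambda$, Lemma 3.2(b), applied to $P1_BP$, shows that the first inequality fails with probability at most $le^{-\alpha^3\Lambda/3}$. Moreover,
$$\operatorname{Var}|1_Bb|^2\le4\alpha|b|^4/\Lambda,\qquad E|P(b-1_Bb/\alpha)|^2\le|b|^2/(\alpha\Lambda).$$
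By the inequalities of Chebyshev and Markov, all three conditions hold with positive probability when $C_1$ is large. □

Let $h_j=2^{-j}h_0$, and define vectors $\xi$ and $\hat p^{\,j}$ by
$$\xi_i=\tau-\mathbf 1\{y_i\le\hat f(x_i)\},\qquad \hat p_i^{\,j}=\frac{\mathbf 1\{|y_i-\hat f(x_i)|\le h_j\}}{2h_j}.$$
The step computes
$$\omega=\frac{1_Bb}{\alpha p_+},\qquad Z=\omega\cdot\xi,\qquad r=Pb-\sum_jQ_j(\omega\hat p^{\,j}), \tag{4.1.5}$$
$$b'=1_{S\setminus B}\,(P1_{S\setminus B}P)^{-1}r. \tag{4.1.6}$$
The inverse is taken on the range of $P$, where $P1_{S\setminus B}P\succeq(1-2\alpha)P$ by (4.1.4). Consequently,
$$|\omega|\le C_\omega|b|,\qquad Pb'=r,\qquad |b'|^2\le|r|^2/(1-2\alpha). \tag{4.1.7}$$
Only the labels in $B$ are read, and $b'$ is supported outside $B$.

For the analysis, put $p_i=p_{x_i}(\hat f(x_i))$ and $p^j=E\hat p^{\,j}$. By (2.1) and (3.2),
$$|p_i^j-p_i|\le Lh_j^\beta,\qquad E(\hat p_i^{\,j})^2\le\frac{p_+}{2h_j},\qquad |E\xi_i-p_ig_i|\le L|g_i|^{1+\beta}. \tag{4.1.8}$$

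**Proposition 4.1.** *We have*
$$b\cdot g-Z-b'\cdot g=\mathcal H_1+\mathcal H_2+\mathcal H_3+\mathcal S_1+\mathcal S_2, \tag{4.1.9}$$
*where the hypothesis errors are*
$$\mathcal H_1=(b-b'-\omega p)\cdot(I-P)g,\qquad \mathcal H_2=\sum_j\big(\omega(p^j-p)\big)\cdot Q_jg,\qquad \mathcal H_3=\omega\cdot(pg-E\xi),$$
*and the sample errors are*
$$\mathcal S_1=\omega\cdot(E\xi-\xi),\qquad \mathcal S_2=\sum_j\big(\omega(\hat p^{\,j}-p^j)\big)\cdot Q_jg.$$

*Proof.* Since $Pb'=r$,
$$(b-b')\cdot g=(b-b')\cdot(I-P)g+\sum_j(\omega\hat p^{\,j})\cdot Q_jg.$$
The last sum equals $\mathcal S_2+\mathcal H_2+(\omega p)\cdot g-(\omega p)\cdot(I-P)g$. Finally, $(\omega p)\cdot g-Z=\mathcal H_3+\mathcal S_1$. □

### 4.2. Estimation of the Pilot Error

The correction step will be applied to many subsets of the inputs. We therefore need an $l_q$ bound on $g$, which controls all subsets at once.

**Proposition 4.2.** *For every $\beta\in[0,1]$, there is a pilot $\hat f\in\mathcal F$ such that, with confidence $1-1/l$,*
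$$\sum_{i\le m}|g_i|^q\le A:=C\log^2l. \tag{4.2.1}$$

*Proof.* In this proof, the uniform norm is taken over $x_1,\dots,x_{2m}$. Let $\varepsilon$ range over $2^{-j}$, $0\le j\le\lceil\log_2l\rceil$. Choose a smallest $\varepsilon$-net $\mathcal F_\varepsilon\subset\mathcal F$, by a rule that ignores the order of the inputs. Applying (3.1) with $k=\lceil(4R/\varepsilon)^{1/a}\rceil$ and the volume bound in $V_k$ gives $|\mathcal F_\varepsilon|\le(1+16/\varepsilon)^k$. Hence
$$t_\varepsilon:=3\log|\mathcal F_\varepsilon|+3\log l\le C\varepsilon^{-1/a}\log l.$$

Consider the sets $D=\{\varphi_1-\varphi_2>3\varepsilon\}$ with $\varphi_1,\varphi_2\in\mathcal F_\varepsilon$. Let $N_D$ count the indices $m<i\le2m$ with $x_i\in D$, and let $N_D'$ count those with $i\le m$. For $\varphi\in\mathcal F_\varepsilon$ and $\sigma=\pm1$, put
$$W(\varphi,\sigma,D)=\sigma\sum_{m<i\le2m}\mathbf 1_D(x_i)\big(\mathbf 1\{y_i\le\varphi(x_i)-\sigma\varepsilon\}-\tau\big).$$
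Given the inputs, Hoeffding's inequality shows that $W$ is within $\sqrt{N_Dt_\varepsilon}$ of its conditional mean, except with probability $2e^{-2t_\varepsilon}$.

Conditioning instead on the unordered pairs $\{x_i,x_{m+i}\}$ gives $E[(3/2)^{N_D'}2^{-N_D}]\le1$, because each pair contributes a factor $1$ or $3/4$. Thus $N_D'\le2N_D+3t_\varepsilon$, except with probability $e^{-t_\varepsilon}$. By a union bound, all these inequalities hold together with confidence $1-1/l$. We work on that event.

Call $f'\in\mathcal F$ *admissible* if $W(\varphi,\sigma,D)\le\sqrt{N_Dt_\varepsilon}$ for all $\varepsilon,\sigma,D$ and all $\varphi\in\mathcal F_\varepsilon$ within $\varepsilon$ of $f'$. Let $\hat f$ be an admissible function, or any member of $\mathcal F$ if none exists. The true $f$ is admissible, since the relevant conditional means are nonpositive.

Let $\varphi,\psi\in\mathcal F_\varepsilon$ approximate $\hat f,f$ respectively, and put $D=\{\sigma(\varphi-\psi)>3\varepsilon\}$. On $D$ we have $\sigma(\varphi-\sigma\varepsilon-f)>\varepsilon$, so the conditional mean of $W(\varphi,\sigma,D)$ is at least $p_-\varepsilon N_D$. Admissibility gives
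$$p_-\varepsilon N_D\le2\sqrt{N_Dt_\varepsilon}.$$
Every input with $\sigma(\hat f-f)>5\varepsilon$ lies in $D$. Therefore
$$\#\{i\le m:|g_i|>5\varepsilon\}\le C\varepsilon^{-q}\log l.$$
Summing over the dyadic values of $\varepsilon$ proves (4.2.1). □

Let $G$ be the closure of the set of vectors $v=(\varphi(x_i)-\psi(x_i))_{i\le m}$ with $\varphi,\psi\in\mathcal F$ and $\sum|v_i|^q\le A$. This set is compact, symmetric and known to the learner. For every $k$, it lies within uniform distance $2Rk^{-a}$ of a subspace of dimension at most $k$. Hölder's inequality gives
$$|v_S|\le A^{1/q}N^{1/2-1/q}\qquad(v\in G,\ |S|=N). \tag{4.2.2}$$
Until the end of Section 5 we assume (4.2.1), so that $g\in G$.

The next lemma removes the logarithms in the parametric regime.

**Lemma 4.2.** *If $a>1/2$, there is a set $T$ of $\lceil\sqrt m\rceil$ indices, determined by $G$, such that*
$$|v_i|\le\varepsilon_*:=l^{-c}\qquad(v\in G,\ i\notin T).$$

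*Proof.* Put $N=\lceil\sqrt m\rceil$. Let $T$ contain the $N$ indices with the largest values of $\max_{v\in G}|v_i|$, and let $e$ be the smallest of these values. For $i\in T$, choose $v^{(i)}\in G$ with $v_i^{(i)}\ge e$.

The square matrix with columns $v_T^{(i)}$ has trace at least $Ne$. By (4.2.2) and the width bound, its decreasing singular values satisfy
$$\sum_js_j^2\le A^{2/q}N^{2-2/q},\qquad \sum_{j>k}s_j^2\le4R^2N^2k^{-2a}\quad(k\ge1).$$
Apply the Cauchy–Schwarz inequality to the first $k$ values and to each block $2^tk<j\le2^{t+1}k$. Since $a>1/2$,
$$e\le\frac1N\sum_js_j\le A^{1/q}\sqrt k\,N^{-1/q}+Ck^{1/2-a}.$$
Taking $k=\lceil N^{1/q}\rceil$ proves the claim. □

We now define
$$(I_0,\mathcal E_l)=\begin{cases}\big(\{1,\dots,m\},\ l^{1/2-\zeta}\big),&a\beta\le1/2,\\ \big(\{1,\dots,m\}\setminus T,\ l^{-c_0}\big),&a\beta>1/2,\end{cases} \tag{4.2.3}$$
where $c_0>0$ is a constant small enough for Propositions 4.3–4.5.

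### 4.3. Estimation of the Regularization Error

**Proposition 4.3.** *There is $H\in\mathbb H$, indexed by $I_0$ and determined by $G$, such that*
$$M^{-\beta}\,\Phi_M(H,v_{I_0})^{1/2}\lessapprox\mathcal E_l \tag{4.3.1}$$
*for all $v\in G$ and all $M=2^j\in[1,m^{1/q}]$.*

*Proof.* Restrict all vectors to $I_0$. For each $M$, take a minimizer of $\max_{v\in G}\Phi_M(\cdot,v)$ over $\mathbb H$, and let $H$ be the average of these $O(\log l)$ matrices. By Lemma 3.3(b), it suffices to bound each minimum.

Apply Lemma 3.2(a) to $M\operatorname{tr}((H+MI)^{-1}\Sigma)$, with $\Sigma$ in the convex hull of $\{vv^{\mathrm T}:v\in G\}$. It then suffices to bound $\min_HE\Phi_M(H,v)$ for an arbitrary random vector $v$ taking finitely many values in $G$.

Fix $\varepsilon\in(0,1]$ and let $k_t=2^t\lceil\varepsilon^{-1/a}\rceil$, $t\ge0$. Approximate $v$ within $2Rk_t^{-a}$ by a vector $v^t$ in a fixed subspace of dimension at most $k_t$. Stop at the first $t$ with $k_t\ge m$, where we take $v^t=v$. With $U=\{i:Ev_i^2>\varepsilon^2\}$, write
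$$v=1_Uv^0+1_{U^c}v^0+\sum_{t\ge1}(v^t-v^{t-1}). \tag{4.3.2}$$
For $i\in U$, the bound $|v_i^0|\le|v_i|+2R\varepsilon$ and Jensen's inequality give
$$E(v_i^0)^2\le CEv_i^2\le C\varepsilon^{2-q}E|v_i|^q.$$
Thus $E|1_Uv^0|^2\le CA\varepsilon^{-1/a}$.

Each remaining term of (4.3.2), indexed by $t\ge0$, lies in a fixed subspace of dimension at most $2k_t$. Its coordinates have second moments at most $Ck_t^{-2a}$. Apply Lemma 3.3(c) to each term and average the resulting $O(\log l)$ matrices. By Lemma 3.3(a) and (b),
$$\min_HE\Phi_M(H,v)\lessapprox\varepsilon^{-1/a}\mathbf 1\{U\ne\emptyset\}+\sup_{k\ge\varepsilon^{-1/a}}k^{-2a}\min\{Mk,m\}. \tag{4.3.3}$$
The supremum is at most $M\varepsilon^{2-1/a}$ if $a\ge1/2$, and at most $M^{2a}m^{1-2a}$ if $a<1/2$. Choosing $\varepsilon=1/M$ yields
$$M^{-2\beta}\min_HE\Phi_M(H,v)\lessapprox M^{1/a-2\beta}+\mathbf 1\{a<1/2\}\,M^{2a-2\beta}m^{1-2a}.$$
Each term is largest at an endpoint of $[1,m^{1/q}]$. At $M=1$, the terms are at most $1$ and $m^{1-2a}$. At $M=m^{1/q}$, both are at most $m^{1-2(1+\beta)/q}$, because $1/a=q-2$ and $aq\ge a+1$. This proves the claim when $a\beta\le1/2$.

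If $a\beta>1/2$, we may also choose $\varepsilon=\varepsilon_*$, for which $U$ is empty. We obtain
$$M^{-2\beta}\min_HE\Phi_M(H,v)\lessapprox\min\{M^{-(2\beta-1/a)},\ M\varepsilon_*^{2-1/a}\}.$$
Use the first bound when $M\ge\varepsilon_*^{-(1-1/(2a))}$ and the second otherwise. The result is at most $l^{-2c_0}$ for small $c_0$. □

### 4.4. Estimation of the Hypothesis Error

**Proposition 4.4.** *In every correction step,*
$$E|\mathcal H_1|+|\mathcal H_2|+|\mathcal H_3|\lessapprox\mathcal E_l|b|.$$

*Proof.* We first show that
$$N^{-\beta/q}|g_S|\lessapprox\mathcal E_l. \tag{4.4.1}$$
By (4.2.2), the left side is $\lessapprox N^{1/2-(1+\beta)/q}\le l^{1/2-\zeta}$. This settles the case $a\beta\le1/2$. If $a\beta>1/2$, the exponent of $N$ is negative, which suffices when $N\ge1/\varepsilon_*$. For smaller $N$, use $|g_S|\le\sqrt N\varepsilon_*\le\sqrt{\varepsilon_*}$.

The spectral theorem gives
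$$|(I-P)g_S|^2\le(\Lambda+1)\Phi_1(H_S,g_S),\qquad |Q_jg_S|^2\le(2\Lambda+1)\Phi_{2^j}(H_S,g_S)\quad(j<J).$$
Apply Lemma 3.3(a) and Proposition 4.3, and use (4.4.1) for $j=J$. This gives
$$|(I-P)g_S|+\sum_{j\le J}h_j^\beta|Q_jg_S|\lessapprox\mathcal E_l. \tag{4.4.2}$$
Together with (4.1.7) and (4.1.8), this bounds $\mathcal H_2$. It also bounds $E|\mathcal H_1|$, because $E|b'|\le|b|$ by Proposition 5.1 below, whose proof uses only Section 4.1.

Finally, $|\omega_i|\le C|b|/\sqrt N$ by (4.1.2). By Hölder's inequality and (4.2.2),
$$|\mathcal H_3|\le\frac{C|b|}{\sqrt N}\sum_{i\in S}|g_i|^{1+\beta}\le C|b|\Big(\frac{|g_S|}{\sqrt N}\Big)^\beta|g_S|\lessapprox|b|\,N^{-\beta/q}|g_S|.$$
Now (4.4.1) completes the proof. □

### 4.5. Estimation of the Sample Error

**Proposition 4.5.** *Both sample errors have mean zero, and*
$$E\mathcal S_1^2\le C|b|^2,\qquad E\mathcal S_2^2\lessapprox\mathcal E_l^2|b|^2.$$

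*Proof.* The weights do not depend on the labels in $B$. Each error is therefore a sum of independent centered terms, one for each $i\in B$. In particular, $E\mathcal S_1^2\le|\omega|^2/4$. By (4.1.2), (4.1.8) and (4.2.2),
$$E\mathcal S_2^2\le(J+1)\sum_i\omega_i^2\sum_j\frac{p_+(Q_jg_S)_i^2}{2h_j}\lessapprox|b|^2N^{-1+1/q}|g_S|^2\lessapprox|b|^2\frac{|g_S|}{\sqrt N}.$$
The last fraction is at most 2, and it is at most $\varepsilon_*$ when $a\beta>1/2$. In both cases it is at most $2\mathcal E_l^2$. □

## 5. Total Error Bound

The noise that a step adds to the target vector is proportional to the current target. This is why the target contracts.

**Proposition 5.1.** *In every correction step, $E|b'|^2\le\kappa_1^2|b|^2$.*

*Proof.* From (4.1.5),
$$Er=P(b-1_Bb/\alpha)+\frac1\alpha P1_B\big((1-p/p_+)b\big)-\sum_jQ_j\big(\omega(p^j-p)\big).$$
Since $0\le1-p_i/p_+\le\kappa$, (4.1.4) bounds the norms of the first two terms by $\alpha|b|$ and $(1+\alpha)\kappa|b|$. The third has norm at most $L|\omega|\sum_jh_j^\beta\le\alpha|b|$. Hence $|Er|\le(\kappa+3\alpha)|b|$.

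The projections $Q_j$ have orthogonal ranges, and the labels are independent. By (4.1.3) and (4.1.8),
$$E|r-Er|^2=\sum_j\sum_i\omega_i^2(Q_j)_{ii}\operatorname{Var}\hat p_i^{\,j}\le\frac{p_+|\omega|^2}{2h_0\Lambda}\le\alpha|b|^2$$
for large $C_1$. Now apply (4.1.7) and (4.1.1). □

We next remove condition (4.1.2). Let $b$ be any vector supported on indices in $I_0$ whose labels are unread. Discard the coordinates with $|b_i|\le|b|/l^2$. Split the others into $O(\log l)$ groups, on each of which $|b_i|$ varies by a factor of at most 2. The restriction of $b$ to each group satisfies (4.1.2).

A *round* applies one correction step to every group. Let $Z^+$ and $b^+$ be the sums of their outputs. The vector $b^+$ is again supported on unread indices in $I_0$.

**Proposition 5.2.** *Conditionally on the labels read before the round,*
$$E|b^+|^2\le\kappa_1^2|b|^2,\qquad E|b\cdot g-Z^+-b^+\cdot g|\le\Gamma_l|b|, \tag{5.1}$$
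*where $\Gamma_l=C+C(\log l)^C\mathcal E_l$.*

*Proof.* Labels are selected using only information already available. The unread labels therefore remain independent, with their original conditional laws.

The groups are disjoint, so Proposition 5.1 gives the first inequality. The terms $\mathcal S_1$ of different groups are independent and centered, so their sum has second moment at most $C|b|^2$. By Propositions 4.4 and 4.5, all the other terms of (4.1.9) contribute $\lessapprox\mathcal E_l|b|$ in total. The discarded coordinates contribute at most $2m|b|/l^2$. □

## 6. Convergence Rate and Main Result

**Lemma 6.1.** *Let $x_1,\dots,x_N$, $N\ge2$, be drawn independently from $\rho_X$. Let $b^*$ be the minimizer of smallest Euclidean norm of*
$$\Delta(b)=\sup_{\varphi\in\mathcal F}\Big|\sum_ib_i\varphi(x_i)-\int\varphi\,\mathrm d\nu\Big|$$
*over $[-1/N,1/N]^N$. Then $E\Delta(b^*)\le CN^{-1/2}$ if $a>1/2$, and $E\Delta(b^*)\le CN^{-a}\log N$ otherwise.*

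*Proof.* Compare with $b_i=w(x_i)/N$ and symmetrize. Consider vectors in a $k$-dimensional subspace whose coordinates are bounded by $\varepsilon$. Their Rademacher average is at most $\varepsilon\sqrt{k/N}$, as one sees by projecting the sign vector onto the subspace. Telescoping through the spaces $V_{2^j}$ gives
$$E\Delta(b^*)\le CN^{-a}+C\sum_{2^j\le N}2^{-ja}\sqrt{2^j/N},$$
which implies both bounds. □

**Theorem 6.1.** *Let $\mathcal F$ satisfy (3.1), let $0\le\beta\le1$, and suppose that $w$ or $\nu$ in (2.2) is given. There is an estimator $\hat\theta$, using only the labeled sample, such that for all $l\ge2$ and every $\rho\in\mathcal P(\mathcal F,\beta)$ satisfying (2.2),*
$$E|\hat\theta-\theta(\rho)|\le C(\log l)^C\,l^{-\zeta}. \tag{6.1}$$
*If $a\beta>1/2$, then*
$$E|\hat\theta-\theta(\rho)|\le C\,l^{-1/2}. \tag{6.2}$$
*The constant depends only on $a,R,\beta,p_-,p_+,L$.*

*Proof.* If $w$ is given, put $b_i^*=w(x_i)/m$ for $i\le m$. Otherwise take $b^*$ from Lemma 6.1 with $N=m$. In either case, $|b_i^*|\le1/m$, and $E|\sum b_i^*f(x_i)-\theta(\rho)|$ obeys the claimed bounds. It remains to estimate $b^*\cdot g$.

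We clip the final estimator to $[-1,1]$. Clipping cannot increase the error, and the failure of (4.2.1) then costs at most $2/l$. Small values of $l$ are absorbed into $C$. We work on the event (4.2.1).

If $\beta=0$, use $\sum b_i^*\hat f(x_i)$. Hölder's inequality gives $|b^*\cdot g|\le(A/m)^{1/q}$, and $\zeta=1/q$.

Now let $\beta>0$. Start from $b^0=1_{I_0}b^*$, so that
$$|b^0|\le m^{-1/2},\qquad |(b^*-b^0)\cdot g|\le2\lceil\sqrt m\rceil/m.$$
Apply a round to $b^t$ to obtain $Z^t$ and $b^{t+1}$. Stop at the first $t_*$ with $2\sqrt m\,\kappa_1^{t_*}\le1$, and use
$$\sum_{i\le m}b_i^*\hat f(x_i)+\sum_{t<t_*}Z^t. \tag{6.3}$$
Proposition 5.2 gives $E|b^t|\le\kappa_1^t|b^0|$. Since $|g|\le2\sqrt m$, telescoping yields
$$E\Big|b^0\cdot g-\sum_{t<t_*}Z^t\Big|\le\Big(\frac{\Gamma_l}{1-\kappa_1}+1\Big)m^{-1/2}.$$
By (4.2.3), $\Gamma_l\lessapprox l^{1/2-\zeta}$ in general, and $\Gamma_l\le C$ when $a\beta>1/2$. □

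By Lemma 3.1, the theorem applies with $a=s/d$ to $\mathcal F^s$ and $\mathcal F_K$ on a set of dimension $d$. The spaces $V_k$ occur only in the analysis. When $w$ is given, the estimator uses $\mathcal F$ only through its values at the labeled inputs. Thus a supporting manifold need not be known; its dimension and a bound on its covering constant suffice.

## 7. The Sharpness of the Rate

In this section, constants may also depend on $\tau,s,d$.

**Theorem 7.1.** *Let $X=[0,1]^d$, $a=s/d$, $w=1$, $0\le\beta\le1$ and $2p_-<\min\{\tau,1-\tau\}$. For all sufficiently large $l$, every $u$ and every estimator $\hat\theta$,*
$$\sup_\rho E|\hat\theta-\theta(\rho)|\ge\max\Big\{c\,l^{-1/2},\ \ l^{-a}e^{-C\sqrt{\log l}},\ \ l^{-\frac{a(1+\beta)}{2a+1}}(\log l)^{-C}\Big\}, \tag{7.1}$$
*where the supremum is over those $\rho\in\mathcal P(\mathcal F^s,\beta)$ whose marginal is uniform.*

Since the marginal is fixed, unlabeled data serve only as randomization. We prepare the proof with a testing lemma.

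For an integer $r\ge2$, let $\pi_0$ and $\pi_1$ be the laws of $i/r$, where $i$ is binomial with parameters $(r,1/2)$, conditioned to be even or odd respectively. Then
$$\int\varphi\,\mathrm d(\pi_0-\pi_1)=2^{1-r}\sum_{i=0}^r(-1)^i\binom ri\varphi(i/r). \tag{7.2}$$
This vanishes for polynomials of degree less than $r$. Partition $X$ into $k$ equal cubes $D$.

**Lemma 7.1.** *Consider distributions $\rho^\sigma$, $\sigma\in[0,1]^k$, with uniform marginal. Suppose that for $x\in D$ the conditional density has the form*
$$p(z\mid x)\big(1+\sigma_De(x,z)\big),\qquad |e|\le\eta,$$
*and that*
$$k\,(l\eta^2/k)^{r/2}\le1/2. \tag{7.3}$$
*Suppose that, under the priors $\pi_0^{\otimes k}$ and $\pi_1^{\otimes k}$, a real parameter has means at distance at least $\Delta$ and standard deviations at most $\Delta/16$. Then every estimator of it has worst-case expected error at least $\Delta/32$.*

*Proof.* Change the prior in one cube $D$ at a time. Fix the other coordinates, and use the law with $\sigma_D=0$ as reference. Under this law, the variables $e_i=\mathbf 1_D(x_i)e(x_i,z_i)$ are independent and centered, with $Ee_i^2\le\eta^2/k$.

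The likelihood ratio is $\prod_{i\le l}(1+\sigma_De_i)$. By (7.2), the difference of its two mixtures is
$$\sum_{|U|\ge r}\delta_{|U|}\prod_{i\in U}e_i,\qquad |\delta_j|\le1.$$
Put $t=l\eta^2/k$, which is less than 1 by (7.3). By orthogonality, the second moment of this difference is at most $\sum_{j\ge r}t^j/j!\le3t^r$. Each change therefore costs at most $t^{r/2}$ in total variation. The two full mixtures are within distance $1/2$.

Consequently, every test between the mixtures has error probabilities summing to at least $1/2$. Apply this to the test that compares the estimator with the midpoint of the two means. Under each prior, the parameter is within $\Delta/4$ of its mean with probability at least $15/16$. Under one of the priors, the estimation error is therefore at least $\Delta/4$ with probability at least $3/16$. □

*Proof of Theorem 7.1.* Choose $p_0\in(p_-,p_+)$ with $2p_0<\min\{\tau,1-\tau\}$. Let $F^0$ be a smooth distribution function equal to $\tau+p_0z$ on $[-2,2]$. Let $\chi$ be smooth, supported in $(-2,2)$ and equal to 1 on $[-1,1]$. Define
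$$F_{\mu,v}(z)=F^0(z)+p_0\chi(z)(vz-\mu),\qquad |\mu|,|v|\le c_*. \tag{7.4}$$
On $[-2,2]$, its density is $p_0+O(c_*)$, with derivative $O(c_*)$. For a small constant $c_*$, it is thus a distribution function satisfying (3.2). Its $\tau$-quantile is $\mu/(1+v)$.

Let $\psi$ be a smooth function with values in $[0,1]$, supported inside the unit cube and equal to 1 on a set of volume at least $3/4$. Write $\psi_D$ for its rescaled copy in $D$. We use the following scaling fact. If profiles supported in the unit cube have derivatives up to order $\lceil s\rceil$ bounded by $t$, then rescaling one of them into each cube gives a sum with $C^s$ norm at most $Ctk^a$.

*The first bound.* Take $v=0$, and compare the constants $\mu=0$ and $\mu=cl^{-1/2}$. The $\chi^2$ divergence between the sample laws is at most $(1+Cc^2/l)^l-1$. For small $c$, the two-point testing argument gives a lower bound of order $l^{-1/2}$.

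*The second bound.* Let $r=\lceil\sqrt{\log l}\rceil$, and let $k$ be the smallest $d$-th power with $k\ge le^{4r}$. Put $\varepsilon=ck^{-a}$. For $x\in D$, use (7.4) with $\mu=\varepsilon\psi_D(x)$ and $v=c_*\sigma_D$. Then
$$f_\rho^\tau(x)=\frac{\varepsilon\psi_D(x)}{1+c_*\sigma_D},$$
which belongs to $\mathcal F^s$ for small $c$. The densities have the form required in Lemma 7.1, with $\eta=1$. Condition (7.3) holds because
$$k(l/k)^{r/2}\le2^dle^{4r}e^{-2r^2}\longrightarrow0.$$
With $t=c_*/r$, we have
$$\sum_{i=0}^r(-1)^i\binom ri\frac1{1+it}=\frac{r!\,t^r}{\prod_{i=1}^r(1+it)}\ge e^{-Cr}.$$
By (7.2), the prior means of $\theta$ differ by at least $\Delta=\varepsilon e^{-Cr}$. The cubes contribute independently, so the standard deviations are at most $\varepsilon/\sqrt k=o(\Delta)$. Lemma 7.1 gives the second bound.

*The third bound.* If $a\beta\ge1/2$, it follows from the first. Suppose that $a\beta<1/2$. Let $r=\lceil\log l\rceil$, let $k$ be the smallest $d$-th power with $k\ge l^{1/(2a+1)}$, and put
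$$\gamma=c\,r^{-\lceil s\rceil}k^{-a},\qquad \Psi(z)=z+c_*\gamma^{1+\beta}\chi(z)\cos(\pi z/\gamma).$$
We have $|\Psi'-1|\le Cc_*\gamma^\beta$ and $|\Psi''|\le Cc_*\gamma^{\beta-1}$. Hence $\Psi$ is an increasing diffeomorphism that preserves $[-2,2]$, and $\Psi'$ is $\beta$-Hölder with constant $Cc_*$.

For $x\in D$, draw $z$ from (7.4) with $v=0$ and $\mu=r\gamma\sigma_D\psi_D(x)$, and put $y=\Psi(z)$. By the change of variables formula, the density of $y$ satisfies (3.2) when $c_*$ is small. Its quantile function is
$$f_\rho^\tau(x)=r\gamma\sigma_D\psi_D(x)+c_*\gamma^{1+\beta}\cos\big(\pi r\sigma_D\psi_D(x)\big). \tag{7.5}$$
After subtracting the constant $c_*\gamma^{1+\beta}$, its profiles are supported in the unit cube. Their derivatives up to order $\lceil s\rceil$ are bounded by $C\gamma r^{\lceil s\rceil}$. Thus $f_\rho^\tau\in\mathcal F^s$ for small $c$.

Since $\Psi$ does not depend on $\sigma$, observing $y$ is equivalent to observing $z$. The density of $z$ has the form in Lemma 7.1 with $\eta=Cr\gamma\le Cck^{-a}$. For small $c$ we get $l\eta^2/k\le e^{-4}$, so the left side of (7.3) is at most $k/l^2$.

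The first term of (7.5) has the same mean under both priors. Where $\psi_D=1$, the cosine equals $1$ under $\pi_0$ and $-1$ under $\pi_1$. Elsewhere, the difference of its means is at least $-2$. The prior means of $\theta$ therefore differ by at least
$$\Delta=c_*\gamma^{1+\beta}\ge l^{-\frac{a(1+\beta)}{2a+1}}(\log l)^{-C}.$$
The standard deviations are at most $Ck^{-a-1/2}\le Cl^{-1/2}$, which is $o(\Delta)$ because $a\beta<1/2$. Lemma 7.1 completes the proof. □

The first two constructions use densities that are infinitely differentiable in $y$, with derivatives bounded independently of $l$. Since $\zeta=\min\{1/2,a\}$ when $\beta=1$, smoothness in the response beyond the Lipschitz condition cannot increase the exponent.

The exponent is also sharp for $l_1$ kernel classes, in the worst case over continuous kernels with sections in $\mathcal F^s$. Indeed, $\mathcal F^s$ is a compact convex subset of $C([0,1]^d)$, so it is a compact, connected and locally connected metric space. The Hahn–Mazurkiewicz theorem gives a continuous surjection $t_1\mapsto\varphi_{t_1}$ from $[0,1]$ onto it. The continuous kernel $K(x,t)=\varphi_{t_1}(x)$ then has $\mathcal F_K=\mathcal F^s$.

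For comparison, we record the elementary bound for conditional means.

**Proposition 7.1.** *Suppose that $Ey^2\le1$, that $\bar f(x)=E(y\mid x)$ lies in a class satisfying (3.1), and that $\nu$ as in (2.2) is given. With $N=l+u\ge2$, the average $\int\bar f\,\mathrm d\nu$ can be estimated with expected error at most*
$$C\big(l^{-1/2}+N^{-a}\log N\big).$$

*Proof.* Compute $b^*$ in Lemma 6.1 from all $N$ inputs, and use $(N/l)\sum_{i\le l}b_i^*y_i$. Attach unobserved labels to the unlabeled inputs. The weights are equivariant under permutations, so the first $l$ examples form a simple random sample of the pooled examples. Since $|b_i^*|\le1/N$, the estimator differs from $\sum_{i\le N}b_i^*y_i$ by at most $l^{-1/2}$ in root mean square. That sum differs from $\sum_{i\le N}b_i^*\bar f(x_i)$ by at most $N^{-1/2}$ in root mean square. Now apply Lemma 6.1. □

## 8. Conclusion

Under the density condition (3.2), with $2p_-<\min\{\tau,1-\tau\}$, the minimax exponent for averages of a conditional quantile over the Hölder ball on $[0,1]^d$ is
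$$\min\Big\{\frac12,\ \frac sd,\ \frac{s(1+\beta)}{2s+d}\Big\}.$$
It is attained without unlabeled data for every marginal, and it cannot be improved when the marginal is known to be uniform. The rate $l^{-1/2}$ is attainable when $s\beta>d/2$ and impossible when $s\beta<d/2$. For conditional means, enough unlabeled inputs give that rate for every $s>0$.

The bounds agree up to constants when $s\beta>d/2$, and up to logarithms in the middle regime. When $s<\beta d/2$, they differ by a factor $e^{O(\sqrt{\log l})}$. The estimator uses the class parameters, and we make no claim about its computational cost. The lower bound does not cover models that tie the conditional law to the marginal, such as cluster assumptions, or that impose smoothness of the conditional density in the input.
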